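\documentclass{svjour3}
\smartqed
\usepackage{amsmath}
\spnewtheorem{algorithm}{Algorithm}{\bf}{\rm}
\begin{document}

\title{Recovering a junction tree greedily: a proof by one chain of inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recovering a junction tree greedily}
\institute{}
\maketitle

\begin{abstract}
Sz\'antai and Kov\'acs \cite{SK} gave conditions under which their greedy algorithm recovers the probability distribution of a Markov network from its $k$-th order marginals. We observe that their condition on the entropies only says that the weights of the true junction tree decrease along its numbering. Their theorem then follows from one chain of inequalities which begins and ends with the same number. The same induction gives their theorem on the best approximation.

The original proof tacitly excludes ties between separators. Ours covers that case, and also the case in which ties are resolved in favour of the true tree. An example shows that the statement is false for arbitrary tie-breaking, and we prove that a slightly relaxed algorithm is correct however these ties are broken.
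\keywords{Markov network \and $t$-cherry junction tree \and Greedy algorithm \and Mutual information}
\end{abstract}

\section{Introduction}
\label{sec:1}

A joint distribution of many discrete variables becomes manageable when it can be assembled from marginals of low order. Junction trees describe such assemblies, but in practice the right tree is unknown and has to be found from the marginals.

For clusters of size two this problem was solved by Chow and Liu \cite{CL}. For larger clusters, finding the best tree is NP-hard \cite{KS}. Greedy procedures were proposed by Malvestuto \cite{Mal} and by Sz\'antai and Kov\'acs \cite{SK}. Algorithms of other kinds, with guarantees under other assumptions, can be found in \cite{CG} and \cite{Ding}.

The main result of \cite{SK}, Theorem 4 there, gives conditions under which the greedy algorithm returns the true distribution. The only proof we know is the original one. It uses a formula for the Kullback-Leibler divergence of a junction tree and a theorem on the first cluster. It then argues by contradiction in two cases, according to the position of the chosen vertex in the true tree. Our proof needs neither auxiliary theorem and has no case distinction. We keep two ideas from \cite{SK}: the induction along the run, familiar from Prim's algorithm \cite{Prim}, and the comparison of a separator with a whole set of earlier vertices. The new point is to bound each candidate by the weight which \emph{its own vertex} has in the true tree, and to notice that these weights decrease.

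The second section fixes the notation. The third recalls the algorithm and explains the role of ties. In the fourth we prove the main theorem and its companion on the best approximation, and give two examples which mark the limits of the statement. The last section sums up.

\section{Preliminaries}
\label{sec:2}

This section recalls mutual information, $t$-cherry junction trees and the global Markov property.

Let $\mathbf{X}=(X_v)_{v\in V}$ be a discrete random vector of finite entropy with distribution $P$, and let $2\le k\le d=|V|$. We do not assume that $P$ is positive. A conditional probability given a null event is taken to be $0$. For $v\notin A\subseteq V$ write
\[
w(v,A)=H(X_v)-H(X_v\mid\mathbf{X}_A)
\]
for the mutual information of $X_v$ and $\mathbf{X}_A$. From information theory we need only that conditioning reduces entropy \cite[Chapter 2]{CT}: for $A\subseteq B\subseteq V\setminus\{v\}$,
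\begin{equation}
\label{eq:mono}
w(v,A)\le w(v,B),
\end{equation}
with equality if and only if
\begin{equation}
\label{eq:ci}
P(\mathbf{X}_B,X_v)=P(\mathbf{X}_B)\,P(X_v\mid\mathbf{X}_A).
\end{equation}
Indeed, $w(v,B)-w(v,A)$ is the Kullback-Leibler divergence between the left and the right side of (\ref{eq:ci}).

\begin{definition}
\label{def:tree}
(\cite{SK}) A \emph{$k$-th order $t$-cherry junction tree} $T$ on $V$ is a family of $k$-element \emph{clusters} $C_k,\ldots,C_d$ which is built as follows, for some numbering $1,\ldots,d$ of the vertices. Write $V_r=\{1,\ldots,r\}$, and let $\mathcal{S}_r$ be the family of all $(k-1)$-element subsets of the clusters $C_k,\ldots,C_r$.
\begin{itemize}
\item The \emph{parent cluster} is $C_k=V_k$.
\item For $r>k$ we have $C_r=S_r\cup\{r\}$, with a \emph{separator} $S_r\in\mathcal{S}_{r-1}$.
\end{itemize}
Any such numbering is a \emph{puzzle numbering} of $T$. The \emph{graph of $T$} arises from the complete graph on $V_k$ by joining each $r>k$ to the vertices of $S_r$. Every cluster is complete in this graph.
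\end{definition}

The distribution of $T$ is the product of the cluster marginals divided by the product of the separator marginals, that is,
\begin{equation}
\label{eq:PT}
P_T(\mathbf{X})=P(\mathbf{X}_{V_k})\prod_{r=k+1}^{d}P(X_r\mid\mathbf{X}_{S_r}).
\end{equation}

A graph on $V$ is a \emph{Markov network} for $P$ if it has the global Markov property: $\mathbf{X}_A$ and $\mathbf{X}_B$ are conditionally independent given $\mathbf{X}_C$ whenever $A,B,C$ are disjoint and $C$ separates $A$ from $B$.

\section{The greedy algorithm of Sz\'antai and Kov\'acs}
\label{sec:3}

The algorithm works with the pairs $(v,S)$ where $S\subseteq V\setminus\{v\}$ and $|S|=k-1$. In \cite{SK} the weight of such a pair is $I(\mathbf{X}_{S\cup\{v\}})-I(\mathbf{X}_S)$, where $I(\mathbf{X}_A)=\sum_{i\in A}H(X_i)-H(\mathbf{X}_A)$. Cancelling the common terms leaves $w(v,S)$.

\begin{algorithm}
\label{alg:greedy}
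(\cite{SK})

\emph{Input}: the pairs $(v,S)$, listed in order of non-increasing weight.

\emph{Output}: a $k$-th order $t$-cherry junction tree, whose clusters are the sets $S\cup\{v\}$ of the accepted pairs.

\emph{Step 1.} Accept the first pair. Denote its cluster by $K^*$.

\emph{Step 2.} Call $(v,S)$ \emph{admissible} if $v$ lies in no accepted cluster and $S$ is contained in an accepted cluster. Go down the list to the next admissible pair and accept it. Repeat until $V$ is covered.
\end{algorithm}

The pseudocode in \cite{SK} goes through the list once. The proofs there take a heaviest admissible pair at each step, which amounts to restarting from the top after each acceptance. Our proofs apply to both versions.

The order of pairs of equal weight is left open in \cite{SK}. Once $K^*$ is chosen, only one kind of tie will matter.

\begin{definition}
\label{def:respect}
Let $T$ have a puzzle numbering with parent cluster $K^*$. The list \emph{respects} $T$ if, for each $r>k$, the pair $(r,S_r)$ precedes every other pair $(r,S)$ with $S\in\mathcal{S}_{r-1}$ and $w(r,S)=w(r,S_r)$.
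\end{definition}

\begin{remark}
\label{rem:ties}
This places no restriction on $P$, since pairs of equal weight can always be ordered in this way without moving the first pair. If there are no such ties, every list respects $T$. That is the situation treated in \cite{SK}, where the strict inequality (6) is assumed for every separator other than the true one. Example \ref{ex:tie} shows that some convention on ties is necessary.
\end{remark}

\section{Theorems on the greedy algorithm}
\label{sec:4}

The Markov property enters only through the following standard fact on triangulated graphs (see \cite{Lau}). We include its proof.

\begin{lemma}
\label{lem:markov}
If the graph of $T$ contains a Markov network for $P$, then in every puzzle numbering $w(r,V_{r-1})=w(r,S_r)$ for all $r>k$.
\end{lemma}

\begin{proof}
It is enough to show that $S_r$ separates $r$ from $V_{r-1}\setminus S_r$ in the graph of $T$. If it does not, take a shortest path between them which avoids $S_r$. Its largest vertex $m$ is not an inner vertex, since the two neighbours of $m$ on the path would lie in $S_m$ and so be adjacent. Hence $m=r$, and the second vertex of the path lies in $S_r$, a contradiction. \qed
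\end{proof}

\begin{theorem}
\label{th:main}
{\rm (\cite[Theorem 4]{SK})} Suppose that
\begin{itemize}
\item[(i)] a Markov network for $P$ can be completed, by adding edges if necessary, to the graph of a $k$-th order $t$-cherry junction tree $T$;
\item[(ii)] $T$ has a puzzle numbering with parent cluster $K^*$ such that
\begin{equation}
\label{eq:hyp}
w(s,S)<w(r,S_r)\qquad\text{for all } k<r<s\le d \text{ and } S\in\mathcal{S}_r.
\end{equation}
\end{itemize}
Then Algorithm \ref{alg:greedy}, run on any list which respects $T$, returns $T$, and $P_T=P$.
\end{theorem}

\begin{proof}
Put $w_r=w(r,S_r)$. Taking $s=r+1$ and $S=S_{r+1}$ in (\ref{eq:hyp}) gives
\begin{equation}
\label{eq:dec}
w_{k+1}>w_{k+2}>\cdots>w_d.
\end{equation}
Let $k<r\le d$, and suppose that Step 2 has so far accepted exactly the pairs $(j,S_j)$ with $k<j<r$. The pair $(r,S_r)$ is admissible, and by (\ref{eq:dec}) it comes after all the accepted pairs. So a next pair $(s,S)$ is accepted, and it comes no later than $(r,S_r)$. Admissibility gives $s\ge r$ and $S\subseteq V_{r-1}\subseteq V_{s-1}$. Using in turn the order of the list, (\ref{eq:mono}), Lemma \ref{lem:markov} and (\ref{eq:dec}), we get
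\begin{equation}
\label{eq:chain}
w_r\;\le\;w(s,S)\;\le\;w(s,V_{s-1})\;=\;w_s\;\le\;w_r.
\end{equation}
Equality holds throughout. Thus $s=r$ by (\ref{eq:dec}), and $S=S_r$ because the list respects $T$. By induction the output is $T$.

By Lemma \ref{lem:markov} and (\ref{eq:ci}), $P(\mathbf{X}_{V_r})=P(\mathbf{X}_{V_{r-1}})P(X_r\mid\mathbf{X}_{S_r})$ for every $r>k$. Hence $P$ is the product (\ref{eq:PT}). \qed
\end{proof}

\begin{remark}
Under (i), condition (\ref{eq:hyp}) is equivalent to (\ref{eq:dec}). Indeed, (\ref{eq:dec}) gives $w(s,S)\le w(s,V_{s-1})=w_s<w_r$ for $k<r<s$ and $S\in\mathcal{S}_r$.
\end{remark}

The chain (\ref{eq:chain}) does not use that $S$ lies within a single cluster. This lets us dispose of ties. In the \emph{relaxed algorithm} we call $(v,S)$ admissible if the union of the accepted clusters contains $S$ but not $v$. For $k=3$ this is the passage from $t$-cherry trees to the cherry trees of Buksz\'ar and Pr\'ekopa \cite{BP}. The input is unchanged, but the output need not be a junction tree.

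\begin{corollary}
\label{cor:relaxed}
Assume (i) and (ii). On every list with first cluster $K^*$, Step 2 of the relaxed algorithm accepts pairs $(k+1,S'_{k+1}),\ldots,(d,S'_d)$ for which
\[
P(\mathbf{X})=P(\mathbf{X}_{K^*})\prod_{r=k+1}^{d}P(X_r\mid\mathbf{X}_{S'_r}).
\]
For $k=2$ this also holds for Algorithm \ref{alg:greedy}, since the two algorithms coincide.
\end{corollary}

\begin{proof}
Suppose that Step 2 has so far accepted pairs $(j,S'_j)$ of weight $w_j$, for $k<j<r$. Again $(r,S_r)$ is admissible and comes after all the accepted pairs, so (\ref{eq:chain}) holds. The next accepted pair is therefore some $(r,S'_r)$ with $w(r,S'_r)=w(r,V_{r-1})=w_r$. Now apply (\ref{eq:ci}) for each $r$. \qed
\end{proof}

We turn to distributions which need not have an exact representation. For $v\notin V_{r-1}$ and $S\in\mathcal{S}_{r-1}$, the divergence caused by attaching $v$ through $S$ is
\begin{align*}
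D_r(v,S)&=KL\bigl(P(\mathbf{X}_{V_{r-1}},X_v),\;P(\mathbf{X}_{V_{r-1}})P(X_v\mid\mathbf{X}_S)\bigr)\\
&=w(v,V_{r-1})-w(v,S).
\end{align*}
The statement of Theorem 5 in \cite{SK} leaves the separator in this divergence implicit. We display it, as the proof given there does.

\begin{theorem}
\label{th:approx}
{\rm (\cite[Theorem 5]{SK})} Let $T$ minimize $KL(P,P_T)$ among the $k$-th order $t$-cherry junction trees. Suppose that $T$ has a puzzle numbering with parent cluster $K^*$ such that
\begin{itemize}
\item[(i)] condition (\ref{eq:hyp}) holds;
\item[(ii)] for every $r>k$ the pair $(r,S_r)$ minimizes $D_r$.
\end{itemize}
Then Algorithm \ref{alg:greedy}, run on any list which respects $T$, returns $T$. If the minimizers in (ii) are unique, every list with first cluster $K^*$ respects $T$.
\end{theorem}

\begin{proof}
For $S\in\mathcal{S}_{r-1}$, assumption (ii) gives
\begin{equation}
\label{eq:loss}
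w_r-w(r,S)=D_r(r,S)-D_r(r,S_r)\ge 0.
\end{equation}
Condition (\ref{eq:hyp}) again gives (\ref{eq:dec}). So, in the induction of Theorem \ref{th:main}, the next accepted pair $(s,S)$ comes no later than $(r,S_r)$, and $w(s,S)\ge w_r$. Since $S\in\mathcal{S}_{r-1}\subseteq\mathcal{S}_r$, condition (\ref{eq:hyp}) forces $s=r$. Then $w(r,S)=w_r$ by (\ref{eq:loss}), and $S=S_r$ because the list respects $T$. If the minimizer is unique, (\ref{eq:loss}) is strict for $S\ne S_r$, so there is no tie to resolve. \qed
\end{proof}

We close with two examples, neither of which is needed for the proofs above. Both have $k=3$ and use the pairwise independent network model known from information theory \cite{PIN}. Put on each edge $uv$ of a graph $G$ a string of $\ell_{uv}$ fair bits, all the bits being independent. Let $X_v$ consist of the strings on the edges at $v$. Conditioning on $\mathbf{X}_C$ fixes some strings and leaves the others independent, and two separated sets of vertices share no string. So $G$ is a Markov network for $P$. With entropy measured in bits and $\ell_{uv}=0$ for non-edges,
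\[
w(v,A)=\sum_{u\in A}\ell_{uv}.
\]

\begin{example}
\label{ex:tie}
\emph{Theorem \ref{th:main} fails for arbitrary tie-breaking.} Let $d=5$ and
\[
\ell_{13}=\ell_{23}=4,\qquad \ell_{34}=3,\qquad \ell_{25}=\ell_{45}=1.
\]
The unique heaviest pair is $(3,\{1,2\})$, so $K^*=\{1,2,3\}$. The tree with clusters $\{1,2,3\}$, $\{2,3,4\}$, $\{2,4,5\}$ satisfies (i). It satisfies (ii) because $w(5,S)\le 2<3=w(4,\{2,3\})$ for all $S$.

The pair $(4,\{1,3\})$ also has weight $3$, and it is accepted if it is listed before $(4,\{2,3\})$. No cluster then contains $\{2,4\}$, so the last accepted pair $(5,S)$ has weight $1<2=w(5,V_4)$. By the equality condition (\ref{eq:ci}), the resulting distribution is not $P$. Exchanging the labels $1$ and $2$ exchanges the good and the bad choice, so no fixed order of preference among tied pairs avoids the failure.
\end{example}

\begin{example}
\label{ex:first}
\emph{Assumption (i) does not make $K^*$ a cluster.} Let $d=4$ and
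\[
\ell_{12}=\ell_{24}=2,\qquad \ell_{13}=\ell_{23}=\ell_{34}=1.
\]
Here $G$ is itself the graph of the tree with clusters $\{1,2,3\}$ and $\{2,3,4\}$. The unique heaviest pair is $(2,\{1,4\})$, so $K^*=\{1,2,4\}$. Every tree with this cluster attaches the vertex $3$ with weight $2<3=w(3,K^*)$, and hence does not represent $P$.

This contradicts the auxiliary Theorem 3 of \cite{SK}. The argument there improves the weight at a simplicial vertex (here $1$ or $4$), while the largest weight may be attained at another vertex of $K^*$ (here $2$). The main theorem is not affected: a puzzle numbering always starts from a cluster, so its assumption (ii) already says that $K^*$ is one.
\end{example}

\section{Conclusions}
\label{sec:5}

The recovery theorem of Sz\'antai and Kov\'acs rests on two facts. No set of earlier vertices tells more about a vertex than its true separator does, and the true weights decrease. The chain (\ref{eq:chain}) combines them and shows that the algorithm takes the vertices in the order of the puzzle numbering, each with its true weight.

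The only freedom left is the choice between equally informative separators. A bad choice can remove a separator which is needed later. If the conditioning set may be any $k-1$ vertices already covered, this cannot happen, and the true distribution is obtained for every such choice.

\end{document}
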